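# Logistic Aggregators in Markov Logic Networks Need Binary Auxiliary Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an aggregator can be added to a Markov logic network (MLN) without disturbing the distribution of its parents. Buchman and Poole (2015) proved that, without auxiliary variables, the aggregator must be *saturated*: it stops counting its parents at a fixed threshold. We reach the same conclusion while allowing any number of unary auxiliary predicates. The result covers every conditional distribution that an MLN over the parents and the child can express, including quantified relational logistic regression (RLR), so it contains their theorem. It is sharp: for a Boolean parent, binary auxiliary predicates suffice for all these aggregators. Logistic regression therefore takes $\Theta(n^2)$ auxiliary variables on a population of size $n$, whereas noisy OR takes $\Theta(n)$. Up to a possible dependence on parities, the negative result extends to logistic models with arbitrary integer features. We also settle Buchman and Poole's open problem on weights that depend on the population size: such models can add exactly the saturated aggregators.

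## 1 Introduction

A variable that represents an effect, or a summary of other variables, should leave the rest of a model unchanged until it is observed. Directed models guarantee this by normalizing each conditional distribution. Undirected models normalize only once, so new factors may change the distribution of the old variables.

The difficulty is greatest in relational models. There a variable may have one parent for each individual, and one finite set of formulae must work for all population sizes. Buchman and Poole (2015) showed that an MLN that adds only the new variable can make it depend on its parents in very few ways.

There are two natural ways around this limitation. One is to attach hidden variables to each individual, which works for noisy OR and for averaging (Natarajan et al. 2010). The other is to let the weights depend on the population size.

We show that neither works for logistic regression or its relational extensions. For hidden variables the obstruction is arithmetic. The normalizing constant would have to absorb the denominators of all the conditional probabilities, and sums over unary predicates cannot be divisible by so many primes. Hidden variables attached to *pairs* of individuals remove the obstruction.

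## 2 Background

### 2.1 Relational Probabilistic Models

We consider a population of $n\ge1$ individuals. A **parametrized random variable (PRV)** of arity $j$ has $n^j$ ground variables. The **parent** $A(x)$ takes values in $\{0,\dots,r-1\}$. Buchman and Poole treat $r=2$; general $r$ covers any finite set of unary parents. The **child** $B$ is Boolean and has arity 0. There may also be finitely many Boolean **auxiliary** PRVs.

Formulae are first-order, with equality and without constants or function symbols. The **width** of a formula is its number of free variables plus its quantifier depth. A finite set $\mathbb F$ of weighted formulae $\langle w_\varphi,\varphi\rangle$ gives a joint assignment the weight
$$W=\prod_\varphi\theta_\varphi^{N_\varphi},\qquad \theta_\varphi=e^{w_\varphi},$$
where $N_\varphi$ counts the true groundings of $\varphi$. Hard constraints are expressed by $\theta_\varphi=0$, with $0^0=1$. Throughout, $d\ge1$ bounds the widths in $\mathbb F$.

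### 2.2 Dependent Variables

Let $\mathbf n=(n_0,\dots,n_{r-1})$ count the individuals with each parent value, and write $|\mathbf n|=n$. Fix a parent assignment with these counts and set $B=b$. Let $U_b(\mathbf n)$ be the sum of $W$ over all assignments to the auxiliary PRVs.

As in Buchman and Poole (2015), the original distribution of $A$ is assumed positive. Adding $\mathbb F$ then preserves this distribution in all groundings exactly when
$$U_0(\mathbf n)+U_1(\mathbf n)=g(|\mathbf n|)>0 \tag{1}$$
for some function $g$. In that case $\mathbb F$ **adds** the aggregator $\mathrm P(B=b\mid\mathbf n)=U_b(\mathbf n)/g(|\mathbf n|)$. It does so **with auxiliary arity $j$** if all auxiliary PRVs have arity at most $j$.

### 2.3 Aggregators

Two count vectors lie in the same **$S$-stratum** if they agree on $\min(n_a,S)$ for every $a$. The coordinates with $n_a\ge S$ are the **large** coordinates of the stratum. We write $\sigma(t)=1/(1+e^{-t})$, and $\mathbf e_a$ for a unit vector.

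**Definition 1** (Buchman and Poole). *An aggregator is **saturated** if, for some $S$, it depends only on $n$ and the $S$-stratum.*

**Definition 2.** *An **RLR aggregator** is the conditional distribution of $B$ defined by a finite set of weighted formulae over $A$ and $B$ alone. Each parent assignment must have positive total weight, but (1) is not required.*

The formulae $\langle w_i,B\wedge\varphi_i\rangle$ give $\sigma(\sum_iw_iN_{\varphi_i})$, the model of Kazemi et al. (2014). Our definition also permits quantifiers and hard constraints.

**Definition 3.** *An aggregator is **log-linear** if there are finitely many reals $w_i$ and integer-valued functions $f_i$ such that $\mathrm P(B=1\mid\mathbf n)=\sigma(\sum_iw_if_i(\mathbf n))$ whenever this probability is neither 0 nor 1.*

The features $f_i$ are arbitrary. Every RLR aggregator is log-linear, and so is every aggregator that takes finitely many values. Table 1 lists the consequences of our results for common aggregators.

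**Table 1: Least auxiliary arity for a Boolean parent.**

| Aggregator | Least arity | Lower bound |
|---|---|---|
| AND, OR, at least $t$ ones | no auxiliary PRVs | |
| Noisy AND and noisy OR ($0<\alpha<1$), average | 1 | Theorem 2 |
| XOR, majority, at least a rational fraction $0<t<1$ of ones | 2 | Lemma 2 |
| Majority, flipped with probability $0<\varepsilon<1/2$ | **2** | Theorem 1 |
| Logistic regression $\sigma(w+w_0n_0+w_1n_1)$, $w_0\ne w_1$ | **2** | Theorem 1 |
| Any RLR aggregator that is not saturated | **2** | Theorem 1 |

### 2.4 Literature on Aggregators in Undirected Models

Poole et al. (2012) gave a negative result for formulae that mention one individual. The closest work is Buchman and Poole (2015). Their Theorem 4 says that an aggregator added without auxiliary PRVs is saturated. Their Theorem 2 says that, if quantifiers are also excluded, it ignores its parents. On the positive side, Natarajan et al. (2010) compiled combining rules such as noisy OR into MLNs with auxiliary PRVs. We know of no earlier lower bound for logistic aggregators in the presence of auxiliary PRVs. Table 2 compares the settings.

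**Table 2: Our results and the literature.** Quantifiers and hard constraints are allowed in every row.

| Result | Auxiliary PRVs | Weights | What can be added |
|---|---|---|---|
| Buchman and Poole, Theorem 4 | none | fixed | only saturated aggregators |
| Natarajan et al. | unary | fixed | some unsaturated aggregators |
| Theorems 1 and 3 | unary | fixed | among RLR aggregators, exactly the saturated ones |
| Theorem 3 ($r\le3$) | binary | fixed | all RLR aggregators |
| Corollary 1 | none, or arity 0 | depend on $n$ | exactly the saturated aggregators |

Jain, Barthels, and Beetz (2010) introduced adaptive MLNs, whose weights depend on the grounding. Buchman and Poole left open which aggregators they can add. Later studies of expressiveness concern scaled weights (Weitkämper 2021), complex weights (Kuželka 2020), and large-population asymptotics (Koponen 2025). To our knowledge, they do not answer this question.

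Our proofs borrow several ideas. Modular periodicity of model counts goes back to Blatter and Specker (1984). We need a weighted version that starts at a point independent of the prime. The passage from congruences to polynomials is the argument of Hall (1971) and Ruzsa (1971), in the form for prime moduli given by Delaygue and Rivoal (2021). Section 5 uses the Wronskian bound of Koiran, Portier, and Tavenas (2015). Section 6 uses an auxiliary linear order, a standard device since Fagin (1974).

## 3 A Normal Form for Unary MLNs

Suppose the auxiliary arity is 1, and let $s\ge1$ be the number of joint values of the unary auxiliary PRVs. The **type** of an individual is a pair $(a,i)$, consisting of its parent value and its auxiliary value $i\in\{1,\dots,s\}$. Let $\mathbf k=(k_{ai})$ count the individuals of each type.

The following standard fact extends the quantifier elimination of Buchman and Poole to several types.

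**Lemma 1.** *Fix the PRVs of arity 0 and the truncated counts $\min(k_{ai},d)$. Then each $N_\varphi$ is a polynomial in $\mathbf k$ with integer coefficients and degree at most $d$, and it is either always zero or always positive. If $\varphi$ has no quantifiers, the polynomial can be chosen independently of the truncated counts.*

*Proof.* Classify the tuples assigned to the free variables by their equality pattern and the types of their entries. The truth of $\varphi$ depends only on the class and the truncated counts. Indeed, at most $d$ individuals are named at once while evaluating $\varphi$. Each quantifier choice in one assignment can therefore be matched, with the same type and equalities, in any other assignment with the same truncated counts.

A class that uses $j_{ai}$ distinct individuals of type $(a,i)$ has
$$\prod_{a,i}k_{ai}(k_{ai}-1)\cdots(k_{ai}-j_{ai}+1)$$
members. Since $\sum j_{ai}\le d$, the truncated counts determine whether this number is zero. Now sum over the classes that satisfy $\varphi$. Without quantifiers, truth depends on the class alone. □

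## 4 Aggregators in MLNs with Unary Auxiliary PRVs

Summing out unary PRVs produces exponentially many terms, and noisy OR shows that such sums can satisfy (1) without being saturated. For logistic aggregators this freedom does not help.

**Theorem 1.** *Suppose an aggregator can be added with auxiliary arity 1.*

**(a)** *If it is log-linear, then for $S=sd$ it depends only on $n$, the $S$-stratum, and the parities of the counts.*

**(b)** *If it is an RLR aggregator, then it is saturated.*

An aggregator added without auxiliary PRVs is an RLR aggregator by definition. Thus Theorem 4 of Buchman and Poole is the special case of (b) with $r=2$ and no auxiliary PRVs. The proof is completed at the end of this section.

**Example 1.** Logistic regression with $w_0\ne w_1$ is strictly monotone in $n_1$ for fixed $n$, so (b) excludes it. Majority with a noisy output takes three values and distinguishes $(N,N+2)$ from $(N+2,N)$ for every $N$, so (a) excludes it.

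**Example 2.** The idea of the proof is visible when the odds are $2^{n_1}$ and all $\theta_\varphi$ are integers. Then $g(n)=(1+2^{n_1})U_0(\mathbf n)$. Every prime dividing some $1+2^k$ must divide $g(n)$ for all large $n$. We will see that $g$ is periodic modulo every large prime, starting at one fixed size $n^*$. So $g(n^*)$ would have infinitely many prime divisors.

### 4.1 A Periodic Representation

Let $S=sd$. Let $R$ be the ring generated by the nonzero $\theta_\varphi$ and their inverses. The next lemma does not assume (1).

**Lemma 2.** *Let $\mathbf n$ and $\mathbf n'$ lie in the same $S$-stratum.*

**(a)** *$U_b(\mathbf n)>0$ if and only if $U_b(\mathbf n')>0$.*

**(b)** *Let $\pi$ be a homomorphism from $R$ to a field with $q$ elements and characteristic $p\ge S$. If $\mathbf n\equiv\mathbf n'\pmod{p(q-1)}$, then $\pi U_b(\mathbf n)=\pi U_b(\mathbf n')$.*

*Proof.* With $h$ ranging over assignments to the auxiliary PRVs of arity 0,
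$$U_b(\mathbf n)=\sum_h\ \sum_{\mathbf k:\ \sum_ik_{ai}=n_a}\ \prod_a\binom{n_a}{k_{a1},\dots,k_{as}}\,W(b,h,\mathbf k). \tag{2}$$
It suffices to vary one large coordinate $n_a$.

(a) If $n_a\ge sd$, then in each term some $k_{ai}\ge d$. By Lemma 1, raising this count by one keeps a positive term positive. If $n_a>sd$, then some $k_{ai}>d$, and we may likewise lower it by one.

(b) Fix $h$ and all counts $k_{a'i}$ with $a'\ne a$. Regard $\pi W$ as a function of $(k_{a1},\dots,k_{as})$. If $k_{ai}\ge d$, raising it by $q-1$ preserves the status of every hard constraint and changes each $N_\varphi$ by a multiple of $q-1$. So it leaves $\pi W$ unchanged.

The sequences over the field that have period $q-1$ from index $d$ on are spanned by the indicators of $0,\dots,d-1$ and the sequences $z^k$ with $z\ne0$. Hence $\pi W$ is a linear combination of products of such sequences, with one factor for each $i$.

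By the multinomial theorem, one such product contributes to (2) a constant multiple of
$$\binom{n_a}{j}\lambda^{n_a-j}.$$
Here $j\le s(d-1)<S$ is the sum of the positions of its indicators, and $\lambda$ is the sum of its bases $z$. If $\lambda=0$, this expression vanishes for $n_a\ge S$. Otherwise the power has period $q-1$, and the binomial coefficient has period $p$ because $j<p$. □

### 4.2 Proofs

We use the prime number theorem, the product formula, and four further classical results. Here $K$ is a number field, and $\Sigma$ is a finite set of its places that includes the archimedean ones. A **$\Sigma$-unit** is an element that is a unit at every prime outside $\Sigma$.

- **Transfer** (Tarski 1951). A finite system of polynomial equations and inequalities over $\mathbb Q$ that has a real solution has a real algebraic solution.
- **Unit theorem** (see Neukirch 1999). The $\Sigma$-units form a finitely generated group. On this group, the map $\gamma\mapsto(\log|\gamma|_v)_{v\in\Sigma}$ has finite kernel and discrete image.
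- **Chebotarev's theorem** (see Neukirch 1999). Each conjugacy class in the Galois group of a finite Galois extension of $K$ is the Frobenius class of infinitely many primes of $K$.
- **Unit equation** (Siegel, Mahler, Lang; see Bombieri and Gubler 2006, Chapter 5). There are only finitely many $\Sigma$-units $\rho$ for which $1+\rho$ is a $\Sigma$-unit.

For a prime $\mathfrak p$ of $K$ whose residue field has size $q$ and characteristic $p$, put $L_{\mathfrak p}=p(q-1)$. This is the period in Lemma 2. A standard argument from Kummer theory supplies primes whose periods are nearly coprime.

**Lemma 3.** *Let $K\subset\mathbb R$ be a number field, $\ell$ an odd prime unramified in $K$, and $L$ a positive integer. Suppose $\delta\in K$ is not an $\ell$-th power in $K$. Then there are infinitely many primes $\mathfrak p$ such that $\delta$ is not an $\ell$-th power modulo $\mathfrak p$ and $\gcd(L_{\mathfrak p},L)$ divides $2\ell$.*

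*Proof.* Replacing $L$ by a multiple, write $L=\ell^jL'$ with $j\ge2$ and $\ell\nmid L'$. Let $\zeta_k=e^{2\pi i/k}$. The prime $\ell$ is unramified in $K(\zeta_{L'})$ and totally ramified in the Galois extension $\mathbb Q(\zeta_{\ell^j})$. These fields are therefore linearly disjoint over $\mathbb Q$.

Consequently $E=K(\zeta_L)$ has an automorphism $\beta$ that is complex conjugation on $K(\zeta_{L'})$ and raises $\zeta_{\ell^j}$ to the power $1+\ell$. It fixes $K$ and $\zeta_\ell$. Also $\beta(\zeta_L)=\zeta_L^c$, where
$$c\equiv-1\pmod{L'},\qquad c\equiv1+\ell\pmod{\ell^j}.$$
Thus $\gcd(c-1,L)$ divides $2\ell$.

The polynomial $X^\ell-\delta$ is irreducible over $K$. Let $\eta$ be its real root. The other roots are not real, so $K(\eta)/K$ is not normal. Since $E/K$ is abelian, $\eta\notin E$. As $\zeta_\ell\in E$, the polynomial remains irreducible over $E$. We may therefore extend $\beta$ to the Galois extension $E(\eta)$ of $K$ by $\beta(\eta)=\zeta_\ell\eta$. This extension fixes no root of $X^\ell-\delta$.

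Infinitely many primes have the class of $\beta$ as their Frobenius class. For all but finitely many of them, $X^\ell-\delta$ has no root in the residue field, $q\equiv c\pmod L$, and $p\nmid L$. These primes have the required properties. □

**Setting up a contradiction.** Suppose Theorem 1(a) fails. Then some $S$-stratum $\tau$ contains vectors $\mathbf u,\mathbf v$ on which the aggregator differs, with $|\mathbf u|=|\mathbf v|$ and $\mathbf u\equiv\mathbf v\pmod2$. By Lemma 2(a), both $U_0$ and $U_1$ are positive throughout $\tau$. With $\gamma_i=e^{w_i}$ from Definition 3,
$$U_1(\mathbf n)=\rho(\mathbf n)U_0(\mathbf n),\qquad\rho(\mathbf n)=\prod_i\gamma_i^{f_i(\mathbf n)}\qquad(\mathbf n\in\tau). \tag{3}$$

We may assume that all $\theta_\varphi$ and $\gamma_i$ are algebraic. To see this, treat the nonzero $\theta_\varphi$ and the $\gamma_i$ as unknowns. Condition (1) equates the sums $U_0+U_1$ at vectors of equal size. These equations and (3) are polynomial equations over $\mathbb Z$ once denominators are cleared. By Hilbert's basis theorem, finitely many of them imply the rest. Add the conditions that the unknowns are positive and that $\rho(\mathbf u)\ne\rho(\mathbf v)$. Transfer gives a real algebraic solution, which is a counterexample with the same formulae.

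So all these numbers lie in a number field $K\subset\mathbb R$. The group $\Gamma$ generated by the $\gamma_i$ consists of positive reals and is therefore free abelian. Rewriting (3), we may assume that the $\gamma_i$ form a basis of $\Gamma$. Write $\mathbf f=(f_i)$ for the resulting exponent vector.

Let $\Sigma$ consist of the archimedean places, the primes of residue characteristic below $S$, and the primes at which some nonzero $\theta_\varphi$, some $\gamma_i$, or $g(|\mathbf u|)$ is not a unit. Lemma 2(b) applies to reduction modulo any $\mathfrak p\notin\Sigma$. Lemmas 4 and 5 refer to this setting.

**Lemma 4.** *For every sufficiently large prime $\ell$ and all $\mathbf n,\mathbf n'\in\tau$,*
$$\mathbf n\equiv\mathbf n'\pmod{2\ell}\quad\Longrightarrow\quad\mathbf f(\mathbf n)\equiv\mathbf f(\mathbf n')\pmod\ell.$$

*Proof.* Take $\ell$ odd and unramified in $K$, and so large that the quotient of the $\Sigma$-units by $\Gamma$ has no element of order $\ell$. An $\ell$-th root in $K$ of an element of $\Gamma$ is a $\Sigma$-unit, and so it lies in $\Gamma$. Choose representatives $\delta_1,\dots,\delta_k$ of the nontrivial classes of $\Gamma/\Gamma^\ell$. None of them is an $\ell$-th power in $K$.

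By Lemma 3, choose primes $\mathfrak p_i\notin\Sigma$, not dividing $U_0(\mathbf n)$, such that $\delta_i$ is not an $\ell$-th power modulo $\mathfrak p_i$. Let $L$ be the least common multiple of their periods. Choose primes $\mathfrak p_i'$ in the same way for $\mathbf n'$, also requiring $\gcd(L_{\mathfrak p_i'},L)\mid2\ell$. Let $L'$ be the least common multiple of their periods. Then $\gcd(L,L')\mid2\ell$.

The Chinese remainder theorem, applied to each large coordinate, gives $\mathbf z\in\tau$ with
$$\mathbf z\equiv\mathbf n\pmod L,\qquad\mathbf z\equiv\mathbf n'\pmod{L'}.$$
By Lemma 2(b) and (3), $\rho(\mathbf z)/\rho(\mathbf n)\equiv1$ modulo every $\mathfrak p_i$. This ratio cannot lie in $\delta_i\Gamma^\ell$, since $\delta_i$ would then be an $\ell$-th power modulo $\mathfrak p_i$. So it lies in $\Gamma^\ell$. The same holds for $\rho(\mathbf z)/\rho(\mathbf n')$. Hence $\rho(\mathbf n)/\rho(\mathbf n')\in\Gamma^\ell$, as claimed. □

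Let $I$ be the set of large coordinates of $\tau$. The vectors in $\tau$ with the same parities as $\mathbf u$ form a set $\mathbf n^0+2\mathbb N^I$.

**Lemma 5.** *There are integer vectors $\mathbf c_{\mathbf j}$ such that, for all $\mathbf t\in\mathbb N^I$,*
$$\mathbf f(\mathbf n^0+2\mathbf t)=\sum_{\mathbf j\in\{0,\dots,d\}^I}\mathbf c_{\mathbf j}\prod_{a\in I}\binom{t_a}{j_a}. \tag{4}$$

*Proof.* We first bound the growth of $\mathbf f$. Each $U_b(\mathbf n)$ is a sum of $O(s^n)$ monomials in the $\theta_\varphi$, with exponents at most $n^d$. Thus, for a constant $C$, we have $\log|U_b(\mathbf n)|_v\le Cn^d$ for $v\in\Sigma$, and $\log|U_b(\mathbf n)|_v\le0$ for $v\notin\Sigma$.

Since $U_b(\mathbf n)\ne0$ on $\tau$, the product formula also gives $\log|U_b(\mathbf n)|_v\ge-|\Sigma|Cn^d$. By (3), $\log|\rho(\mathbf n)|_v=O(n^d)$ for all $v\in\Sigma$. By the unit theorem, the vectors $(\log|\gamma_i|_v)_{v\in\Sigma}$ are linearly independent over $\mathbb R$. Therefore $\mathbf f(\mathbf n)=O(n^d)$.

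Now fix all but one coordinate of $\mathbf t$, and let $F(t)$ be one component of $\mathbf f(\mathbf n^0+2\mathbf t)$ as a function of the remaining coordinate. Let $\Delta$ be the forward difference. By Lemma 4, for every sufficiently large prime $\ell$,
$$\Delta^\ell F(t)\equiv F(t+\ell)-F(t)\equiv0\pmod\ell.$$
So $\Delta^jF(0)$ is divisible by all primes up to $j$ outside a fixed finite set. Their product is $e^{(1+o(1))j}$, whereas $|\Delta^jF(0)|=O(2^jj^d)$. Hence $\Delta^jF(0)=0$ for all large $j$, and $F$ is a polynomial. By the growth bound, its degree is at most $d$. Newton's interpolation formula, applied to each coordinate in turn, gives (4). □

*Proof of Theorem 1.* (a) Use (4) to extend $\mathbf f$, and with it $\rho$, to $\mathbf n^0+2\mathbb Z^I$. Counts may now be negative, but $\rho$ still takes values in $\Gamma$. Consider the points $\mathbf u+t(\mathbf v-\mathbf u)$ for $t\in\mathbb Z$. They all have coordinate sum $|\mathbf u|$. Along them $\mathbf f$ is a nonconstant polynomial in $t$, so $\rho$ takes infinitely many values.

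Each number $1+\rho$ is nonzero and integral outside $\Sigma$. By the unit equation, there is a point $\mathbf z$ on this line and a prime $\mathfrak p\notin\Sigma$ with
$$1+\rho(\mathbf z)\equiv0\pmod{\mathfrak p}.$$

Add the same large multiple of $2\,d!\,L_{\mathfrak p}$ to every coordinate in $I$ of both $\mathbf z$ and $\mathbf u$. This gives genuine count vectors $\mathbf z',\mathbf u'\in\tau$ of equal size. Since $d!\binom tj$ has integer coefficients for $j\le d$, equation (4) gives $\mathbf f(\mathbf z')\equiv\mathbf f(\mathbf z)\pmod{L_{\mathfrak p}}$. So $\rho(\mathbf z')\equiv\rho(\mathbf z)\pmod{\mathfrak p}$. By Lemma 2(b), (1) and (3),
$$g(|\mathbf u|)\equiv g(|\mathbf u'|)=g(|\mathbf z'|)=U_0(\mathbf z')\bigl(1+\rho(\mathbf z')\bigr)\equiv0\pmod{\mathfrak p}.$$
But $g(|\mathbf u|)$ is a $\Sigma$-unit. This contradiction proves (a).

(b) Increase $S$ so that it also bounds the widths of the formulae defining the RLR aggregator. By Lemma 1, on each $S$-stratum the probability is either constantly 0, constantly 1, or $\sigma(Q(\mathbf n))$ for a polynomial $Q$ in the large coordinates.

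In the last case, (a) gives $Q(\mathbf n+2\mathbf e_a)=Q(\mathbf n+2\mathbf e_{a'})$ for all $\mathbf n$ in the stratum and all large $a,a'$. This is then a polynomial identity. A periodic polynomial is constant, so $Q$ is constant in each direction $\mathbf e_a-\mathbf e_{a'}$. Hence $Q$ depends only on $n$. □

## 5 Aggregators in Adaptive MLNs

In an **adaptive MLN** the formulae are fixed, but each $\theta_\varphi\ge0$ may be an arbitrary function of $n$. The proof above compares different population sizes, as does the proof of Buchman and Poole, so neither applies. Instead we prove saturation from a single grounding.

**Theorem 2.** *Let $\mathbb F$ have width at most $d$ and use $m$ auxiliary PRVs, all of arity 0. Suppose (1) holds at one population size $n$. Then, at that size, the aggregator is constant on each $S$-stratum, where $S=6d\,8^m$.*

*Proof.* We use Theorem 9 of Koiran, Portier, and Tavenas (2015). It implies that a sum of $M$ linearly independent real analytic functions has at most $M-1+2\sum_{j=1}^MZ_j$ distinct real zeros, where $Z_j$ counts the real zeros of the Wronskian of the first $j$ functions.

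Consider pairwise nonproportional functions $c_je^{P_j(t)}$ with $c_j\ne0$ and $\deg P_j\le d$. They are linearly independent, because they have different orders of growth. The $j$-th Wronskian is an exponential times a nonzero polynomial of degree at most $(d-1)\binom j2$. Their sum therefore has at most
$$M-1+2(d-1)\binom{M+1}3\le\frac{dM^3}3 \tag{5}$$
real zeros.

Let $|\mathbf n|=n$ and $n_a,n_{a'}\ge S$, with $a\ne a'$. Consider $\mathbf n+t(\mathbf e_a-\mathbf e_{a'})$ for integers $|t|\le S-d$. By Lemma 1, each of the $2^{m+1}$ assignments to $B$ and the auxiliary PRVs has weight either identically zero or of the form $e^{P_j(t)}$, with $\deg P_j\le d$. By (1), the function $\sum_je^{P_j(t)}-g(n)$ has at least $2(S-d)+1>10d\,8^m$ zeros.

Suppose some $P_j$ is nonconstant. Merge proportional terms. The nonconstant terms are positive and cannot cancel, so $M$ terms remain, with $1\le M\le2^{m+1}+1\le3\cdot2^m$. By (5) there are at most $9d\,8^m$ zeros, a contradiction.

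Thus every $P_j$ is constant, and moving one individual between two large coordinates leaves $U_0$ and $U_1$ unchanged. Such moves connect all vectors of size $n$ in a stratum. □

This answers the open problem of Buchman and Poole.

**Corollary 1.** *An adaptive MLN without auxiliary PRVs can add an aggregator if and only if the aggregator is saturated. Auxiliary PRVs of arity 0 do not enlarge this class.*

*Proof.* The threshold in Theorem 2 depends on neither $n$ nor the weights, which proves necessity. Conversely, membership in a stratum $\tau$ is expressed by a sentence. Give "$\mathbf n\in\tau$ and $B=b$" the weight $\log\mathrm P(B=b\mid\tau,n)$. Then (1) holds with $g=1$. □

**Example 3.** Suppose even the formulae and $m$ may change with $n$, with $d\ge2$ fixed. For logistic regression with $w_0\ne w_1$, Theorem 2 forces $n\le2S$, so $m\ge\frac13\log_2(n/12d)$.

This order is optimal. Encode $h\in\{0,\dots,n\}$ in $\lceil\log_2(n+1)\rceil$ auxiliary variables, and forbid unused codes. Formulae of width 2 can give $(b,h)$ the weight $c_{bh}e^{-\lambda(h-n_1)^2}$. As $\lambda\to\infty$, the matrix $(e^{-\lambda(h-n_1)^2})$ tends to the identity. For large $\lambda$, the equations $\sum_hc_{bh}e^{-\lambda(h-n_1)^2}=\mathrm P(B=b\mid\mathbf n)$ therefore have a positive solution.

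## 6 Relational Logistic Regression Aggregators

We now show that Theorem 1(b) is sharp in both its conclusion and its arity.

**Theorem 3.** **(a)** *Every saturated RLR aggregator can be added with auxiliary arity 0.*

**(b)** *Every RLR aggregator can be added with auxiliary arity $\max(2,r-1)$.*

For a Boolean parent, an RLR aggregator thus needs either a bounded number of ground auxiliary variables or $\Theta(n^2)$ of them.

*Proof.* (a) Take $S$ large. By Lemma 1 and saturation, on each stratum $\tau$ the probability is 0, 1, or $\sigma(Q_\tau(n))$ for a polynomial $Q_\tau(n)=\sum_jq_jn^j$. Handle the first two cases by hard constraints.

In the third case, introduce $C_\tau$ of arity 0 with the formulae
$$\langle q_j,\ C_\tau\wedge x_1=x_1\wedge\dots\wedge x_j=x_j\rangle.$$
Require $B\leftrightarrow C_\tau$ whenever $\mathbf n\in\tau$. The total weight is $\prod_\tau(1+e^{Q_\tau(n)})$, so (1) holds, and $B$ has the required conditional distribution.

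(b) We toss a coin for every possible count vector and let $B$ copy the coin of the actual one. Let $\mathbb G$ define the aggregator, and let $V_b(A)$ be the weight it gives to the parent assignment $A$ together with $B=b$.

*Sorting.* Introduce a binary PRV $\le$, constrained to be a linear order. There are $n!$ choices. Introduce a second binary PRV, constrained to be the graph of a bijection $\mu$ with
$$\mu(x)<\mu(x')\iff A(x)<A(x')\ \text{ or }\ \bigl(A(x)=A(x')\text{ and }x<x'\bigr).$$
For each order and parent assignment there is exactly one such $\mu$. The equation $A^*(\mu(x))=A(x)$ defines a sorted assignment $A^*$ with the same counts as $A$. Its values are first-order definable.

*Coins.* Take a nonempty set $J=\{a_1<\dots<a_j\}$ of parent values and a tuple $\bar y=(y_1,\dots,y_{j-1})$ of individuals. Let $A^{J,\bar y}(x)=a_i$ for the least $i$ with $x\le y_i$, and let it be $a_j$ if there is no such $i$. This assignment is definable from $\le$ and $\bar y$ alone.

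For each $J$, introduce a PRV $C_J(\bar y)$. Add a copy of $\mathbb G$ in which $A^{J,\bar y}$ replaces $A$ and $C_J(\bar y)$ replaces $B$. Conjoin $y_i=y_i$ to each copied formula so that all the $y_i$ are free. Given the order, the variables $C_J(\bar y)$ are independent coins with weights $V_b(A^{J,\bar y})$.

*Selection.* Require $B\leftrightarrow C_J(\bar y)$ whenever $J$ is the set of values of $A^*$ and each $y_i$ is the last individual with $A^*(y_i)=a_i$. Exactly one pair $(J,\bar y)$ meets this condition, and for that pair $A^{J,\bar y}=A^*$.

Hence $B$ has the conditional distribution defined by $\mathbb G$. Since $\mu$ and $B$ are determined by the other variables, the total weight is
$$n!\prod_{J,\bar y}\bigl(V_0(A^{J,\bar y})+V_1(A^{J,\bar y})\bigr),$$
where the product is computed for any one order. This is positive and independent of $A$. □

The lower bound also extends to parents that are relations.

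**Corollary 2.** *Let the parents be finitely many Boolean PRVs of arbitrary positive arities, and let $\mathrm P(B=1\mid\text{parents})=\sigma(\sum_iw_iN_{\varphi_i})$ with quantifier-free $\varphi_i$. If this aggregator can be added with auxiliary arity 1, even using quantifiers, then $B$ is independent of its parents in every grounding.*

Here, as in (1), adding means that the total weight is the same positive number for all parent assignments of a given size.

*Proof.* Let $G$ and $G'$ be parent assignments on $N$ individuals. Let $H$ be their disjoint union as relational structures, with universe $\{0,\dots,r-1\}$, where $r=2N$. Replace each parent atom $T(x_1,\dots,x_j)$ by the statement that $T(A(x_1),\dots,A(x_j))$ holds in $H$. This statement is a quantifier-free formula in an $r$-valued PRV $A$.

After this substitution, the added formulae satisfy (1) and add an RLR aggregator with parent $A$. By the last part of Lemma 1, its log-odds are a single polynomial $Q(\mathbf n)$. By Theorem 1, $Q$ depends only on $|\mathbf n|$ when all counts are large, and hence it does so everywhere. The assignments $A$ that map $N$ individuals bijectively onto the two halves of $H$ reproduce $G$ and $G'$. So $G$ and $G'$ have the same log-odds. □

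**The remaining entries of Table 1.** AND, OR and fixed thresholds are first-order sentences, so a hard constraint adds them.

Noisy OR uses independent unary noise $D(x)$ and the constraint $B\leftrightarrow\exists x\,(A(x)\wedge D(x))$. Noisy AND is dual. For the average, a unary PRV selects exactly one individual, whose value $B$ copies. These constructions follow Natarajan et al. (2010). None of the three aggregators is saturated, so Theorem 2 excludes arity 0.

For XOR, majority and fractional thresholds, Lemma 2(a) excludes arity 1. For the upper bounds, use the sorting step above. XOR then needs only a uniquely determined unary PRV that holds the running parity.

For thresholds, number the individuals from the top of the order, so that $n_1\ge k$ exactly when $A^*(k)=1$. For $t=u/v$, the function $h(y)=\lceil ty\rceil$ is determined by its first $v$ values and the rule $h(y+v)=h(y)+u$. These conditions are first-order, so a binary PRV can be constrained to be its graph. Set $B=A^*(h(n))$. For majority with random tie-breaking, a fair coin chooses between the functions $\lceil y/2\rceil$ and $\lfloor y/2\rfloor+1$. One more coin supplies output noise.

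## 7 Conclusions

The saturation theorem of Buchman and Poole holds well beyond the setting in which it was proved. For RLR aggregators it survives any fixed number of hidden variables per individual, and for a Boolean parent it fails as soon as pairs of individuals have hidden variables. It also survives arbitrary population-dependent weights, where it becomes an exact characterization.

Some questions remain open. We do not know whether the parities in Theorem 1(a) can be dropped for all log-linear aggregators; XOR with a noisy output is the simplest undecided case. Our lower bounds concern exact representation, and they do not cover unary auxiliary PRVs combined with adaptive weights.
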